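# Same Minibatches, Different Clocks: Initialization-Dependent Phases of SGD at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks trained on the same minibatches can agree early, separate, and agree again. Luo and Dong explained this in a linear network with three weights: as a weak-input scale $a$ vanishes, full-batch training follows one learning curve up to an initialization-dependent time shift. We prove such a phase limit for minibatch SGD, for two-layer linear networks of every width, and for binary datasets with any number of strong and weak features. The batch size is fixed and may equal one. The step size $\eta$ may be of order $a$, as in the full-batch result. At this scale, sampling noise changes the growth rate, the curve, and the phases, and we identify all three. Within this range, the gradient-flow formula describes SGD exactly when $\eta=o(a/\log(1/a))$. The three stages of replica discrepancy persist beyond that threshold. At large width $n$, the phases have a closed form and the resurgence is of order $1/n$.

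## 1. Introduction

Sharing every minibatch leaves initialization as the only difference between two training runs. Its effect can still fade, return, and fade again. Luo and Dong [1] observed this double descent of replica discrepancy in image classifiers. They explained it with a two-layer linear network whose input has one strong coordinate and one weak coordinate of scale $a$. Their main theorem says that, as $a\to0$, all replicas traverse the same curve, each with a time shift, or *phase*, computable from its initial weights.

That theorem concerns one hidden unit, four distinct inputs, and gradient flow (GF). It extends to full-batch gradient descent when $\eta/a$ is below an initialization-dependent constant. For SGD, [1] gives a one-step identity and simulations, but no limit theorem. There are two obstacles. The layer balance, which reduces the three-weight model to a scalar equation, is no longer conserved. The output weights also grow to size $a^{-1/2}$, so the strong coefficient takes random steps of order $\eta/a$ and does not settle at its optimum.

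We treat the strong coefficient as a fast Markov chain and average over its stationary law. In place of the conserved balance, we use a spectral coordinate that is insensitive to the fast motion. This lets us follow SGD through a diverging waiting time with a vanishing error in the phase.

The paper makes three contributions.

- **A phase limit for SGD.** Theorem 1 covers every width, every batch size, and general binary data. The theorem of [1] is a noiseless, one-dimensional case.
- **A sharp noise threshold.** The GF clock fails unless $\eta\log(1/a)/a\to0$ (Corollary 2). Early agreement, separation, and late agreement still occur for $\eta\asymp a$, on a corrected clock (Corollary 1).
- **A width law.** Proposition 2 gives the phases at large width, the size of the resurgence, and the probability that noise reverses the order of two replicas.

Together, these results establish the phase mechanism under the shared-minibatch coupling used to observe it.

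## 2. Related work

**Staged learning and time shifts.** Linear networks with small initialization learn in stages [2–4]. Li, Luo, and Lyu [5] prove that GF leaves a saddle along a unique trajectory after a logarithmic time shift. The closest work is [1], where the initialization has order one and the delay comes from the input scale. We take from [1] the scaling, the division into fast, inner, and outer stages, and the quantile argument for discrepancy. Balance identities go back to [2, 6]. We remove the restrictions of [1] on width, data, and batch size.

**Slow effects of gradient noise.** Katzenberger [7] and Li, Wang, and Arora [8] describe noise-driven motion along a manifold of minimizers. Our inner stage adapts their limit-map argument. Noise is known to change layer balance [9] and to add a drift at a critical step size [10]. Corlouer et al. [11] study saddle-to-saddle SGD through a diffusion model, assuming aligned and balanced weights. The limits in [7, 8] hold on compact sets and bounded slow times. We follow the discrete iterates from a Gaussian start until the weights diverge and the fluctuations have order one.

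**Constant-step chains.** Dieuleveut, Durmus, and Bach [12] analyze the stationary law of constant-step SGD under strong convexity. For the logistic loss we use backward iteration [13], a Lyapunov-weighted contraction in the spirit of [14], and a standard averaging argument [15]. The matching also needs regularity of the stationary law down to step size zero, which we prove.

## 3. Replicas trained on shared minibatches

We first specify the model and the discrepancy. We then isolate the term through which noise survives the limit.

### 3.1 Network, data, and measurements

Fix finitely many examples $(\xi_i,\zeta_i,T_i)\in\mathbb R^p\times\mathbb R^q\times\{0,1\}$, with input $(\xi_i,a\zeta_i)$ and label $T_i$. A width-$n$ network has weights $\theta=(u,V,W)\in\mathbb R^n\times\mathbb R^{n\times p}\times\mathbb R^{n\times q}$ and logit
$$u^\top(V\xi_i+aW\zeta_i)=s\cdot\xi_i+m\cdot\zeta_i,\qquad s=V^\top u,\quad m=aW^\top u .$$
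Let $\mathcal L(s,m)$ be the mean logistic loss. Throughout we assume:

**(H)** The function $\mathcal L(\cdot,0)$ is coercive, its minimizer $\bar s$ is nonzero, and $\mathbf c=-\nabla_m\mathcal L(\bar s,0)\ne0$.

Thus the strong features carry signal, do not separate the data, and leave a residual correlated with the weak features. Both tasks of [1] satisfy (H), with $\xi_i=1$ and $\zeta_i=\pm1$ after sign normalization. Write
$$c=|\mathbf c|,\qquad s^*(m)=\arg\min_s\mathcal L(s,m),\qquad F(m)=\mathcal L(s^*(m),m),$$
$$H=\nabla_s^2\mathcal L(\bar s,0),\qquad \Lambda=\tfrac14\max_i|\xi_i|^2 .$$
For matrices, $|\cdot|$ is the Frobenius norm.

Each step uses a fresh batch of $b$ indices drawn uniformly with replacement. The value $b=\infty$ denotes the full batch. If $(A,B)$ is the negative gradient of the batch loss in $(s,m)$, SGD is
$$u^+=u+\eta g,\quad V^+=V+\eta uA^\top,\quad W^+=W+\eta a\,uB^\top,\qquad g=VA+aWB. \tag{1}$$
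We let $a\to0$ with
$$\nu_a=\eta/a\to\nu\in[0,\infty),$$
and we write $\varepsilon=\eta a$ for the slow time per step.

Two replicas have independent $\mathcal N(0,1)$ initial weights and share all batches. Their mean symmetric KL on the training inputs at step $k$ is $S_k=\mathcal S(\psi^{(0)}_k,\psi^{(1)}_k)$, where $\psi=(s,m)$ and
$$\mathcal S(\psi,\psi')=\tfrac12(\psi-\psi')\cdot[\nabla\mathcal L(\psi)-\nabla\mathcal L(\psi')]. \tag{2}$$

### 3.2 What a minibatch changes

Let $G=uu^\top-VV^\top$. The terms of (1) that are linear in $A$ cancel in $G$, which leaves the exact identity
$$G^+-G=\varepsilon(du^\top+ud^\top)+\eta^2gg^\top,\qquad d=WB-\tfrac12\nu_a|A|^2u. \tag{3}$$
The squared strong gradient therefore acts as weight decay on the output layer. Define
$$\Sigma=\mathbb E[AA^\top]\big|_{(\bar s,0)},\qquad \gamma=\tfrac12\nu\operatorname{tr}\Sigma,\qquad \lambda=\sqrt{c^2+\gamma^2/4}-\gamma/2. \tag{4}$$
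The rate $\lambda$ replaces the GF growth rate $c$. For $b=\infty$ we have $\Sigma=0$. For $b<\infty$, logistic residuals never vanish, so $\mathbb E|A|^2>0$ at every $(s,m)$.

Let $\lambda_a$ be (4) with $\nu_a$ in place of $\nu$. The shifted time $t_k$ of step $k$, and its inverse, are
$$\tau_a=\frac{\log(1/a)}{2\lambda_a},\qquad t_k=\varepsilon k-\tau_a,\qquad k(t)=\lfloor(\tau_a+t)/\varepsilon\rfloor .$$

## 4. Learning phases under SGD

The limit has two ingredients: a curve that depends on neither width nor initialization, and a phase that depends on both.

### 4.1 An averaged learning curve

Freeze $m$ and an effective step $h\in(0,2/\Lambda)$, and consider the chain
$$s^+=s+hA(s,m). \tag{5}$$
Extend the batch sequence to negative times. Lemma 2 constructs a stationary solution $\mathsf s_k(h,m)$ of (5) driven by these batches. Set $\mathsf s_k(0,m)=s^*(m)$. Averaging over this state and a fresh batch, define
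$$\bar B(h,m)=\mathbb E\,B(\mathsf s_0,m),\qquad \bar\gamma(h,m)=\tfrac12\nu\,\mathbb E|A(\mathsf s_0,m)|^2 .$$
The common orbit $(x,y)\in\mathbb R\times\mathbb R^q$ is the unique solution of
$$x'=y\cdot\bar B-\bar\gamma x,\qquad y'=x\bar B,\qquad \lim_{t\to-\infty}e^{-\lambda t}(x,y)=\frac{(\lambda,\mathbf c)}{\sqrt{\lambda c}}, \tag{6}$$
where the averages are evaluated at $(h,m)=(\nu x^2,xy)$. Put
$$M=xy,\qquad \mathsf s_k[t]=\mathsf s_k\big(\nu x(t)^2,M(t)\big).$$
Let $(-\infty,t_*)$ be the maximal interval on which $x>0$ and the stability condition $\nu x^2<2/\Lambda$ holds.

When $\nu=0$ or $b=\infty$, we have $\mathsf s_k=s^*(m)$, $\bar\gamma=0$, and $x=|y|$. Equation (6) then gives
$$M'=-\Big(|M|I+\frac{MM^\top}{|M|}\Big)\nabla F(M). \tag{7}$$
For $\nu=0$ we also have $t_*=\infty$, because the field in (6) grows at most linearly and the orbit cannot reach the origin.

### 4.2 The phase of an initialization

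At $a=0$, GF carries almost every $\theta_0$ to a point $\Pi(\theta_0)$ of the manifold $\mathcal M=\{V^\top u=\bar s\}$ (Lemma 3). Let $K=|u|^2I+V^\top V$. On $\mathcal M$, let $\Xi$ be the unique solution of $HK\Xi+\Xi KH=\nu\Sigma$, and put $\Omega=\Xi KH$. The *inner flow* $\Theta(\tau)$ starts at $\Pi(\theta_0)$ and solves
$$\begin{gathered}u'=W\mathbf c-\gamma u+V\mu,\qquad V'=-V\Omega+u\mu^\top,\qquad W'=u\mathbf c^\top,\\ K\mu=(\gamma I+\Omega^\top)\bar s-V^\top W\mathbf c .\end{gathered}\tag{8}$$
The multiplier $\mu$ keeps the flow on $\mathcal M$.

We say that $\theta_0$ *escapes at $\nu$* if this solution is global, $V$ stays bounded, and $e^{-\lambda\tau}u(\tau)\to u_\infty\neq0$. Its phase and direction are then
$$\chi=\frac1{2\lambda}\log\frac{c|u_\infty|^2}{\lambda},\qquad \phi=\frac{u_\infty}{|u_\infty|}. \tag{9}$$

**Theorem 1 (Phases of SGD).** *Assume (H), and fix any width $n$ and batch size $1\le b\le\infty$.*

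*(a) Almost every $\theta_0$ has a threshold $\nu_0(\theta_0)>0$ such that it escapes at every $\nu\in[0,\nu_0)$. One can take $\nu_0=\infty$ if $\Sigma$ is a multiple of $H$, in particular if $p=1$ or $b=\infty$. For each $\nu$, every level set of $\chi$ is Lebesgue null.*

*(b) Suppose $\theta_0$ escapes at $\nu$, and let $t_-<t_+<t_*-\chi$. As $a\to0$ with $\eta/a\to\nu$,*
$$\max_{0\le k\le k(t_+)}\Big(|m_k-M(t_k+\chi)|+\big|\sqrt a\,(u_k,W_k)-\phi\,(x,y^\top)(t_k+\chi)\big|\Big)\to0 \tag{10}$$
*in probability over the batches. Moreover, for every $\epsilon>0$,*
$$\max_{k(t_-)\le k\le k(t_+)}\mathbb P\big(|s_k-\mathsf s_k[t_k+\chi]|>\epsilon\big)\to0 . \tag{11}$$

The proof is in Appendices A and B. For $\nu>0$ and $b<\infty$, the limit in (11) is not deterministic, since a constant solution of (5) would force $A=0$ on every batch.

### 4.3 Late agreement and the three stages

Suppose now that $\mathcal L$ is coercive in $(s,m)$, as in the main theorem of [1]. Let $(s_*,m_*)$ be its minimizer.

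**Proposition 1 (Common endpoint).** *There is $\nu_1>0$, depending only on the data and $b$, such that for $\nu<\nu_1$ we have $t_*=\infty$, $M(t)\to m_*$, and $\mathbb E|\mathsf s_0[t]-s_*|\to0$ as $t\to\infty$.*

**Why noise does not move the endpoint.** A constant-step chain has a stationary bias. Here the decay term in (3) keeps shrinking the output layer while $W$ compensates. The effective step $\nu x^2$ therefore tends to zero, although $\eta$ is held constant.

**Corollary 1 (Three stages under SGD).** *Assume (H) and that $\mathcal L$ is coercive. For every $\delta\in(0,1)$ there is $\nu_\delta>0$ with the following property. If $\eta/a\to\nu<\nu_\delta$, there is $g_0>0$ such that, for each $\epsilon>0$, some deterministic times $t^{[1]}<t^{[2]}<t^{[3]}$ satisfy*
$$S_0\ge g_0,\qquad S_{k(t^{[1]})}\le\epsilon,\qquad S_{k(t^{[2]})}\ge g_0,\qquad S_{k(t^{[3]})}\le\epsilon$$
*with probability at least $1-\delta$ for all small $a$. If $\Sigma$ is a multiple of $H$, one can take $\nu_\delta=\nu_1$.*

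### 4.4 A noise threshold and a width law

Write $M^{\rm gf}$ and $\chi^{\rm gf}$ for the curve and phase at $\nu=0$, and put $\tau_a^{\rm gf}=\log(1/a)/(2c)$.

**Corollary 2 (Range of the gradient-flow formula).** *Assume (H).*

*(a) For almost every $\theta_0$, GF at time $(\tau^{\rm gf}_a+t)/a$ satisfies $m\to M^{\rm gf}(t+\chi^{\rm gf})$ and $s-s^*(m)\to0$, uniformly for $t$ in compact sets. If $\mathcal L$ is coercive and $a$ is small, then $(s,m)\to(s_*,m_*)$ as training time tends to infinity.*

*(b) Let $b<\infty$, let $\theta_0$ escape at $\nu=\lim\nu_a$, and suppose $\nu_a\log(1/a)\to\ell\in[0,\infty]$. Then, in probability,*
$$m_{\lfloor(\tau^{\rm gf}_a+t)/\varepsilon\rfloor}\to M^{\rm gf}\Big(t+\chi^{\rm gf}-\frac{\ell\operatorname{tr}\Sigma}{8c^2}\Big),$$
*with $M^{\rm gf}(-\infty)=0$. Hence SGD obeys the GF formula if and only if $\eta=o(a/\log(1/a))$.*

Take $n=p=q=1$ and $\nu=0$. In the notation of [1], equation (7) is $M'=2M[c-H(M)]$, equation (8) is $w'=c\,\Gamma_{D_0}(w)$, and $u_\infty^2=\beta$. Part (a) thus contains Theorem 1 of [1] and its clean-label extension.

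At large width the restriction on $\nu$ in Theorem 1(a) disappears with high probability.

**Proposition 2 (Wide networks).** *Fix the data, $b$, and any $\nu\ge0$. As $n\to\infty$, a standard Gaussian $\theta_0$ escapes with probability tending to one, and*
$$\chi=\frac1{2\lambda}\log\frac{c\lambda\,|\lambda u_0+W_0\mathbf c|^2}{(\lambda^2+c^2)^2}+O_{\mathbb P}(1/n). \tag{12}$$
*For two replicas, $\lambda\sqrt n\,(\chi_0-\chi_1)\Rightarrow\mathcal N(0,1)$. The probability that SGD and GF order their phases oppositely tends to*
$$\frac1\pi\arccos\frac{(\lambda+c)^2}{2(\lambda^2+c^2)} .$$
*If $\mathcal L$ is coercive and one replica is at a position $t<t_*$ with $M'(t)\ne0$, the $a\to0$ limit of the discrepancy has exact order $1/n$ in probability.*

### 4.5 Comparison with reported measurements

Early on the orbit, (6) gives $|y|^2-x^2\sim(\gamma/c)|M|$. This suggests a layer-balance drift of about $\gamma|m|/(ca)$. The simulations of [1] have $c=0.025$, $\Sigma=0.09/b$, and half-fit threshold $m=0.142$. With their step size $\eta=0.01$ we obtain:

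| $a$ | $b$ | $\gamma m/(ca)$ | Median drift up to half-fit in [1] |
|---|---|---|---|
| 0.03 | 32 | 0.089 | 0.0866 |
| 0.01 | 32 | 0.80 | 0.970 |
| 0.03 | 1 | 2.8 | 2.38 |

This is only a consistency check, since it uses the early-time approximation at finite $a$. No parameter is fitted.

## 5. Discussion and Conclusion

Initialization-dependent phases require neither a scalar model nor exact gradients. With one output, the growing weights become rank one, and the effect of initialization on predictions reduces to a time shift. Minibatch noise delays this growth, changes the common curve, and can reorder the replicas. Width reduces the resurgence at rate $1/n$.

The analysis is limited to two linear layers, binary labels, and $\eta=O(a)$, and it takes $a\to0$ before the late-time and large-width limits. At fixed width, when $\Sigma$ is not a multiple of $H$, we do not know whether $\nu_0$ can be finite.

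## LLM Usage Statement

An AI model derived the results and wrote this paper. No new simulations were run.

---

# Supplementary Material

Appendix A constructs the frozen chain and the orbit. Appendix B proves Theorem 1, and Appendix C proves its consequences.

The positive constants $C$ and $\kappa$ may change from line to line. We write $\Delta$ for a forward difference and $\mathbb E_k$ for expectation given the batches before step $k$. The functions $A$ and $B$ are bounded, as are their derivatives. We use the supermartingale maximal inequality in this form: if $X_k\ge0$ and $\mathbb E_kX_{k+1}\le X_k+\beta_k$ with deterministic $\beta_k\ge0$, then $\mathbb P(\sup_kX_k\ge\epsilon)\le(\mathbb EX_0+\sum\beta_k)/\epsilon$.

## A. The frozen chain and the common orbit

Fix $\bar h<2/\Lambda$ and a closed ball of values of $m$. Constants in this appendix are uniform over that ball and over $0<h\le\bar h$. Write $r=s-s^*(m)$.

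### A.1 A drift inequality

By (H) the $\xi_i$ span $\mathbb R^p$, so $\nabla_s^2\mathcal L\succ0$. Since $\mathcal L$ is Lipschitz, each $\mathcal L(\cdot,m)$ is coercive. Hence $s^*$ is well defined and smooth. Strong convexity for $|r|\le1$ and monotonicity of the derivative along rays give
$$r\cdot\nabla_s\mathcal L\ge\kappa|r|\min(1,|r|),\qquad|\nabla_s\mathcal L|\le C\min(1,|r|). \tag{13}$$

**Lemma 1.** *There are $\alpha,\epsilon_0>0$ such that $\mathcal U(r)=\cosh(\alpha|r|)-1$ has the following property. Suppose $r^+=r+h(I+E)A(s,m)+hf$, where $E$ does not depend on the batch, $|E|\le\epsilon_0$, and $|f|\le\delta\le\epsilon_0$. Then*
$$\mathbb E\,\mathcal U(r^+)\le(1-\kappa h)\,\mathcal U(r)+Ch(h+\delta^2).$$

*Proof.* Take $\alpha\le1$. By (13), for small $\epsilon_0$ the mean first-order Taylor term is at most
$$-h\alpha\sinh(\alpha|r|)\,[2\kappa_1\min(1,|r|)-\delta],$$
where $\kappa_1>\epsilon_0$ does not depend on $\alpha$. We have $\sinh(\alpha|r|)\min(1,|r|)\ge\mathcal U$. Also, $\delta>\kappa_1\min(1,|r|)$ forces $|r|\le\delta/\kappa_1$. So the term is at most $-\kappa_1\alpha h\,\mathcal U+Ch\delta^2$.

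Since $\nabla^2\mathcal U\preceq\alpha^2(1+\mathcal U)I$ and $|r^+-r|\le Ch$, the remainder is at most $C\alpha^2h^2(1+\mathcal U)$, with $C$ independent of $\alpha$. Choose $\alpha$ small. ∎

### A.2 Mixing and dependence on parameters

Let $\Phi_j(s)$ be the chain (5) after $j$ steps from $s$.

**Lemma 2.** *The chain has a stationary solution $\mathsf s_k(h,m)$, determined by the batches before step $k$, with the following properties.*

*(i) $\mathbb E|\Phi_j(s)-\Phi_j(s^*(m))|\le Ce^{-\kappa hj}(1+\mathcal U(r))$ and $\mathbb E|\Phi_j(s^*(m))-\mathsf s_j|\le Ce^{-\kappa hj}$.*

*(ii) $\mathbb E|\mathsf s_0-s^*(m)|^2\le Ch$ and $\bar B=-\nabla F(m)+O(h)$.*

*(iii) $\mathbb E|\mathsf s_0(h,m)-\mathsf s_0(h',m')|\le C(|\sqrt h-\sqrt{h'}|+|m-m'|)$ for $h,h'\in[0,\bar h]$.*

*Proof.* The batch Hessian in $s$ satisfies $0\preceq H_{\mathcal B}\preceq\Lambda I$. A tangent vector evolves by $v^+=(I-hH_{\mathcal B})v$, and
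$$|v^+|^2\le|v|^2-h(2-\bar h\Lambda)\,v^\top H_{\mathcal B}v .$$
Thus each step is nonexpansive, and $\mathbb E|v^+|^2\le(1-h\varkappa)|v|^2$ for a continuous function $\varkappa(s,m)>0$. With Lemma 1, for any $\epsilon>0$,
$$\mathbb E\big[|v^+|^2(1+\epsilon\,\mathcal U^+)\big]\le|v|^2\big[1+\epsilon\,\mathcal U-h(\varkappa+\epsilon\kappa\,\mathcal U-\epsilon C)\big].$$
Choose $\epsilon$ so that $\varkappa\ge2\epsilon C$ on the compact set $\{\mathcal U\le2C/\kappa\}$. The last parenthesis is then everywhere at least a positive multiple of $1+\epsilon\,\mathcal U$. Iterating gives
$$\mathbb E|\partial\Phi_j(s)v|\le Ce^{-\kappa hj}\sqrt{1+\mathcal U(r)}\,|v|. \tag{14}$$
Integration along a segment proves the first bound in (i).

Start two chains from $s^*(m)$ at times $-j-1$ and $-j$. They are $O(h)$ apart at time $-j$, so by (14) their mean distance at time $0$ is at most $Che^{-\kappa hj}$. Summing over $j$ gives an $L^1$ limit $\mathsf s_0$. Its shifts form a stationary solution and satisfy the second bound in (i).

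For a chain started at $s^*(m)$, Lemma 1 gives $\mathbb E\,\mathcal U(r_j)\le Ch$ for all $j$. Fatou's lemma yields the moment bound in (ii). Stationarity gives $\mathbb E\nabla_s\mathcal L(\mathsf s_0,m)=0$, so Taylor expansion gives $\mathbb E\,\mathsf s_0-s^*(m)=O(h)$. Expanding $\nabla_m\mathcal L$ in the same way completes (ii).

For (iii), differentiate the iterates $s_j=\Phi_j(s^*(m))$ in the parameters. A directional derivative in $m$ starts at $O(1)$ and obeys $v^+=(I-hH_{\mathcal B})v+O(h)$. By (14) its mean size stays $O(1)$. For the step size, put $v_j=h\,\partial_hs_j-r_j$. Then $v_0=0$, and the term $hA$ cancels:
$$v_{j+1}=(I-hH_{\mathcal B})v_j-hH_{\mathcal B}r_j .$$
By (14) and Cauchy–Schwarz, $\mathbb E|v_j|\le Ch^{3/2}\sum_{i\ge0}e^{-\kappa hi}\le C\sqrt h$. Hence $\mathbb E|\partial_hs_j|\le C/\sqrt h$. Integrate in the parameters and let $j\to\infty$. The endpoint $h=0$ follows from (ii). ∎

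### A.3 Existence and uniqueness of the orbit

For $Z=(u,W)\in\mathbb R^{n\times(1+q)}$, define
$$\bar{\mathsf J}(Z)=\begin{pmatrix}-\bar\gamma&\bar B^\top\\ \bar B&0\end{pmatrix}\bigg|_{(h,m)=(\nu|u|^2,\,W^\top u)},\qquad \mathsf J^\nu=\bar{\mathsf J}(0)=\begin{pmatrix}-\gamma&\mathbf c^\top\\ \mathbf c&0\end{pmatrix}.$$
By Lemma 2(iii), $\bar{\mathsf J}$ is Lipschitz on bounded subsets of $\{\nu|u|^2\le\bar h\}$. The largest eigenvalue of $\mathsf J^\nu$ is $\lambda$. It is simple, with left eigenvector $z_-=(\lambda,\mathbf c^\top)/\sqrt{\lambda c}$.

For the row vector $z=(x,y^\top)$, equation (6) reads $z'=z\bar{\mathsf J}(z)$. With $Y=e^{-\lambda t}z$ this becomes
$$Y'=Y(\mathsf J^\nu-\lambda I)+\mathsf N(t,Y),\qquad \mathsf N(t,Y)=Y[\bar{\mathsf J}(e^{\lambda t}Y)-\mathsf J^\nu]. \tag{15}$$
For bounded $Y$, the size and the Lipschitz constant of $\mathsf N$ are $O(e^{\lambda t})$. Since $\mathsf J^\nu-\lambda I\preceq0$, problem (6) is equivalent to
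$$Y(t)=z_-+\int_{-\infty}^t\mathsf N(\tau,Y(\tau))\,e^{(t-\tau)(\mathsf J^\nu-\lambda I)}\,d\tau .$$
For large $R$, the right side is a contraction on continuous functions within distance one of $z_-$ on $(-\infty,-R]$. The solution then continues uniquely up to $t_*$.

## B. Proof of the phase limit

We treat the fast fit and the inner flow first. We then control SGD while the weights grow and match it to the orbit.

### B.1 The fast fit

For $v\in\mathbb R^p$, define the linear map $X_v\theta=(Vv,\,uv^\top,\,0)$. At $\theta\in\mathcal M$ we have $u\neq0$. The vectors $X_v\theta$ form the normal space of $\mathcal M$, with Gram matrix $K\succ0$.

**Lemma 3.** *The set of initializations from which the $a=0$ flow converges to $\mathcal M$ is open and has full measure. On this set, the limit map $\Pi$ is a $C^2$ submersion onto $\mathcal M$. At points of $\mathcal M$, $\partial\Pi$ is the orthogonal projection onto the tangent space.*

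*Proof.* We use three published results.

1. A bounded trajectory of a real-analytic gradient flow converges to a critical point [16].
2. For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to fixed points having an eigenvalue of modulus above one form a null set [17].
3. Suppose a smooth function has a manifold of minimizers along which the Hessian rank equals the codimension. On an open neighborhood from which GF converges to the manifold, the limit map is $C^2$, and its derivative on the manifold is the tangent projection ([18]; [8, Sections 3.1 and 4.2]).

Loss descent bounds $s$, and the flow conserves $G$. The identity $|u|^4-|s|^2=u^\top Gu$ bounds $u$, and $\operatorname{tr}G$ then bounds $V$. So every trajectory converges.

A critical point with $u\ne0$ lies in $\mathcal M$. At a critical point with $u=0$, the Hessian has a zero $VV$ block and a nonzero $uV$ block, because $\nabla_s\mathcal L(0,0)\ne0$. It is therefore indefinite. The second result, applied to the time-one map, gives full measure.

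Near a point of $\mathcal M$, positivity of $K$ and $H$ makes $s-\bar s$ decay exponentially. Nearby trajectories thus have small length and converge to $\mathcal M$, so the basin is open. The Hessian has rank $p$ on $\mathcal M$, and the third result applies. Finally, $\Pi$ is a submersion near $\mathcal M$ and is invariant under the flow, so it is a submersion on the whole basin. ∎

### B.2 Escape of the inner flow

The matrix $\Xi$ is symmetric, and
$$\Omega+\Omega^\top=\nu\Sigma,\qquad|\Omega|\le C\nu\quad\text{uniformly on }\mathcal M. \tag{16}$$
To see the bound, work in an eigenbasis of $H^{1/2}KH^{1/2}$, with eigenvalues $\kappa_i>0$. The entries of $H^{-1/2}\Omega H^{-1/2}$ are those of $\nu H^{-1/2}\Sigma H^{-1/2}$ multiplied by $\kappa_j/(\kappa_i+\kappa_j)$.

Put $w=W\mathbf c/c$, $P=\lambda u+cw$, and $Q=cu-\lambda w$. Then $w'=cu$, and $W-w\mathbf c^\top/c$ is constant. Using $c^2=\lambda(\lambda+\gamma)$ in (8) gives
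$$P'=\lambda P+\lambda V\mu,\qquad Q'=-(\lambda+\gamma)Q+cV\mu,\qquad(|V|^2)'\le2\bar s\cdot\mu. \tag{17}$$

**Lemma 4.** *The set of pairs $(\theta_0,\nu)$ at which escape occurs is open. If $\nu\Sigma$ is a multiple of $H$, every $\theta_0$ in the basin escapes.*

*Proof.* **Openness.** Consider the subset of $\mathcal M$ given by
$$\mathcal T=\Big\{|Q|<\tfrac{\lambda}{2c}|P|,\quad 1+|V|^2<\epsilon_1|P|^2\Big\},\qquad\epsilon_1\le1 .$$
On its closure, $|u|\asymp|P|$ and $|w|\le C|P|$. Thus $|\mu|\le C(1+|V|)/|P|$, and
$$|V\mu|\le\frac{C(1+|V|^2)}{|P|}\le C\epsilon_1|P|,\qquad[\log(1+|V|^2)]'\le\frac C{|P|}\le C\sqrt{\epsilon_1}.$$
For small $\epsilon_1$, chosen uniformly for bounded $\nu$, equation (17) gives $\lambda|P|/2\le|P|'\le2\lambda|P|$. It also shows that the field points inward on both boundaries. A solution that enters $\mathcal T$ therefore stays there and is global.

Along such a solution $1/|P|$ is integrable. It follows in turn that $V$ is bounded, $Q$ is bounded, and $\log|P|-\lambda\tau$ and $e^{-\lambda\tau}P$ converge. This is escape. Conversely, an escaping solution has $e^{-\lambda\tau}w\to cu_\infty/\lambda$, so it enters $\mathcal T$. Entry at a finite time is an open condition.

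**Proportional noise.** Let $\nu\Sigma=2\vartheta H$ with $\vartheta\ge0$. Then $\Omega=\vartheta H$, and (8) is gradient ascent on $\mathcal M$ for
$$\Psi=c\,u\cdot w-\tfrac12\gamma|u|^2-\tfrac12\operatorname{tr}(V\Omega V^\top).$$
The manifold is a closed set and the field grows at most linearly, so the solution is global. Moreover,
$$\Psi'\ge|u'|^2+c^2|u|^2,\qquad(|V|^2+|w|^2-|u|^2)'\le2\gamma|u|^2 .$$
If $\Psi$ were bounded, then $u$ and $u'$ would be square integrable. We would get $u\to0$ with $V$ bounded, contradicting $V^\top u=\bar s$. Hence $c\,u\cdot w\ge\Psi\to\infty$.

If $\vartheta=0$, the matrix $uu^\top-VV^\top-ww^\top$ is constant. Its trace gives $|w|^2\le|u|^2+C$, so $|u|\to\infty$. Its trace on $u^\perp$ gives $|V|^2\le C+|\bar s|^2/|u|^2$. Thus $V$ is bounded and $\mu=O(1/|u|)$.

If $\vartheta>0$, differentiating the last equation of (8) shows that $v=K\mu$ obeys
$$v'=-\Omega v-c(u\cdot w)K^{-1}v+\text{constant}.$$
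So $v$ is bounded. The singular values of $VK^{-1}$ are at most $1/(2|u|)$, whence $|V\mu|\le C/|u|$. Then $\frac12(|u|^2)'\ge c\,u\cdot w-\gamma|u|^2-C$, which forces $|u|\to\infty$.

In both cases $|u|\to\infty$, $V\mu$ is bounded, and $\mu=O(1/|u|)$. By (17), $Q=O(1)$ and $P=e^{\lambda\tau}P_\infty+O(1)$. Here $P_\infty\neq0$, because $u$ is unbounded. So $\mu$ is integrable, $V$ is bounded, and the solution escapes. ∎

**Proof of Theorem 1(a).** At $\nu=0$ the proportionality condition always holds, so Lemmas 3 and 4 give the claims about $\nu_0$. As a Borel function on the escaping subset of $\mathcal M$, the phase satisfies $\chi(\Theta(\tau))=\chi(\Theta(0))+\tau$. Each level set thus meets each inner orbit at most once. The field never vanishes, because $W'\ne0$. Flow boxes and Fubini's theorem show that level sets are null in $\mathcal M$. Their preimages under the submersion $\Pi$ are null. ∎

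### B.3 Convergence to the inner flow

The next proof follows the limit-map method of [7, 8], with the weak force added.

**Lemma 5.** *Suppose the inner flow is global, and fix $R>0$. Then $\theta_{\lfloor R/\varepsilon\rfloor}\to\Theta(R)$ in probability, and $\max_{k\le R/\varepsilon}|\theta_k|$ is bounded in probability.*

*Proof.* While $\eta k$ is bounded, (1) is an Euler scheme for the $a=0$ flow, with drift error $O(a)$ and martingale variance $O(\eta)$. By Gronwall's inequality and a diagonal argument, there are indices $k_f$ with $\eta k_f\to\infty$ and $\varepsilon k_f\to0$ such that SGD tracks this flow uniformly up to $k_f$, in probability. In particular, $\theta_{k_f}\to\Theta(0)$.

From $k_f$ on, stop when the iterates leave a compact neighborhood of $\Theta([0,R])$ that lies in the basin and on which $u\neq0$. There $\Delta s=\eta KA+O(\eta a)$ and $m=O(a)$. For $f=[\mathcal L(s,0)-\mathcal L(\bar s,0)]^2$, Taylor expansion gives
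$$\mathbb E_k\Delta f\le\eta\big(-\kappa|s-\bar s|^4+Ca|s-\bar s|^2+Ca^2\big)\le C\eta a^2 .$$
These bounds sum to $O(a)$ over $R/\varepsilon$ steps. By the maximal inequality, the stopped process satisfies $\max|s_k-\bar s|\to0$ in probability. Hence also $\max|\theta_k-\Pi(\theta_k)|\to0$.

Next expand
$$\Delta\Pi=\eta\,\partial\Pi\,X_A\theta+\varepsilon\,\partial\Pi\,(WB,0,uB^\top)+\tfrac12\nu_a\varepsilon\,\partial^2\Pi[X_A\theta,X_A\theta]+o(\varepsilon). \tag{18}$$
The map $v\mapsto\partial\Pi\,X_v\theta$ vanishes on $\mathcal M$, so its norm is $O(|s-\bar s|)$. Invariance of $\Pi$ under the flow gives
$$\partial\Pi(\theta)\,X_{\nabla_s\mathcal L(s,0)}\theta=0. \tag{19}$$
The first term of (18) therefore has conditional mean $O(\varepsilon|s-\bar s|)$ and second moment $O(\varepsilon|s-\bar s|^2)$. Its partial sums vanish uniformly in probability.

To compute the third term, take $\theta\in\mathcal M$ and expand (19) at $\theta+\epsilon X_v\theta$ to order $\epsilon^2$. This gives
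$$\partial^2\Pi[X_v\theta,X_{HKv}\theta]=-\partial\Pi\,X_{HKv}X_v\theta=-\partial\Pi\,\big(u\,v^\top HKv,\;Vvv^\top KH,\;0\big).$$
Both sides are linear in $vv^\top$, which we may replace by $\Xi$. Since $\partial^2\Pi$ is symmetric and $\operatorname{tr}\Omega=\gamma$, we obtain, with $A$ evaluated at $(\bar s,0)$,
$$\tfrac12\nu\,\mathbb E\,\partial^2\Pi[X_A\theta,X_A\theta]=-\partial\Pi\,(\gamma u,V\Omega,0).$$
The fluctuations of the second and third terms of (18) have total variance $O(\varepsilon)$. So $\Pi(\theta_k)$ is an Euler scheme, with vanishing accumulated error, for the tangent projection of $(W\mathbf c-\gamma u,-V\Omega,u\mathbf c^\top)$. That projection is (8). Gronwall's inequality gives uniform convergence and removes the stopping. ∎

### B.4 Tracking while the weights grow

Fix $\theta_0$ and $t_+$ as in Theorem 1(b). Define
$$\rho_k=e^{\lambda_a\varepsilon k}=a^{-1/2}e^{\lambda_at_k},\qquad\bar Y(t)=e^{-\lambda t}\phi\,z(t+\chi),\qquad C_V=\sup_\tau|V(\tau)| .$$
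The matrix $\bar Y$ solves (15). On $(-\infty,t_+]$ it is bounded, and its first column is bounded away from zero. By (9),
$$\bar Y(-\infty)=Y_\infty:=(u_\infty,\;u_\infty\mathbf c^\top/\lambda)=\lim_{\tau\to\infty}e^{-\lambda\tau}(u,W)(\tau).$$

Let $R$ be large and $k_0=\lfloor R/\varepsilon\rfloor$. Below, $C$ and $\kappa$ do not depend on $R$ or $a$. We write $o_R(1)$ for a quantity that vanishes in probability as $a\to0$ and then $R\to\infty$. Put $r_k=s_k-s^*(m_k)$ and $\mathcal U_k=\mathcal U(r_k)$. Lemma 5 gives
$$\rho_{k_0}^{-1}(u_{k_0},W_{k_0})=Y_\infty+o_R(1),\qquad|V_{k_0}|\le C_V+o_R(1). \tag{20}$$
After discarding an event of vanishing probability that is known at step $k_0$, we may also assume $\mathcal U_{k_0}\le1$.

Let $\bar k$ be the first $k\ge k_0$ that exceeds $k(t_+)$ or violates one of
$$|\rho_k^{-1}(u_k,W_k)-\bar Y(t_k)|\le\epsilon_2,\qquad|V_k|\le C_V+1,\qquad\mathcal U_k\le\rho_k^5. \tag{21}$$
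Choose $\epsilon_2$ small. For small $a$, the first condition gives $|u_k|\asymp\rho_k$ and $|W_k|\le C\rho_k$. It also confines $m_k$ to a ball and keeps $h_k=\eta|u_k|^2$ a fixed distance below some $\bar h<2/\Lambda$. These choices determine $\mathcal U$. Before $\bar k$ we have $a\rho_k^2\le C$ and $g=O(1)$.

**The strong coefficient.** Multiplying out (1) gives
$$\Delta s=\eta KA+\varepsilon V^\top WB+\eta^2(u\cdot g)A,\qquad\Delta m=a^2hB+\varepsilon W^\top g+\varepsilon^2(u\cdot g)B .$$
Hence, before $\bar k$,
$$r^+=r+h\big(I+V^\top V/|u|^2\big)A+O(ah).$$
For large $R$, Lemma 1 applies and gives
$$\mathbb E_k\,\mathcal U_{k+1}\le(1-\kappa\eta\rho_k^2)\,\mathcal U_k+C\eta\rho_k^2(\eta\rho_k^2+a^2). \tag{22}$$
Since $\rho_k\ge1$ is increasing, induction yields
$$\mathbb E[\mathcal U_k;\,k<\bar k]\le e^{-\kappa\eta(k-k_0)}+C(\eta\rho_k^2+a^2). \tag{23}$$
By (22), the stopped process $\mathcal U_k/\rho_k^5$ has drift at most $C\varepsilon/\rho_k$, and these bounds sum to $O(1/\rho_{k_0})$. So with probability $1-o_R(1)$, the third condition of (21) holds through step $\bar k$. On that event, $|s_k|\le C\log\rho_k$ for $k_0\le k\le\bar k$.

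**The strong weights.** The matrix $G$ is within $O(1)$ of $uu^\top$, and $G\preceq uu^\top$. It thus has exactly one positive eigenvalue, of order $\rho_k^2$. Write its positive part as $\hat u\hat u^\top$ with $\hat u\cdot u>0$, and put $\mathcal D=|\hat u|^2-\operatorname{tr}G$. The Rayleigh quotient at $u$ gives $|u|^2-|s|^2/|u|^2\le|\hat u|^2\le|u|^2$. Therefore
$$\mathcal D\le|V|^2\le\mathcal D+|s|^2/|u|^2. \tag{24}$$
Let $\pi^\perp$ project onto $\hat u^\perp$, where $G$ is negative semidefinite. From $(|u|^2I-G)u=Vs$ we get $|\pi^\perp u|\le|V||s|/|u|^2$.

By (3), $|\Delta G|\le C\varepsilon\rho_k^2$. Perturbation of the top eigenvalue, together with (3), gives on the event above
$$\Delta\mathcal D\le-\operatorname{tr}(\pi^\perp\Delta G)+C\varepsilon^2\rho_k^2\le2\varepsilon|d|\,|\pi^\perp u|+C\varepsilon^2\rho_k^2\le C\varepsilon\frac{\log\rho_k}{\rho_k}+C\varepsilon^2\rho_k^2 .$$
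The right side sums to $O(Re^{-\lambda_aR}+\eta)$. By (20) and (24), $|V_k|^2\le C_V^2+o_R(1)$ through step $\bar k$. The second condition of (21) therefore also holds with probability $1-o_R(1)$.

**A slow coordinate.** Near $uu^\top$, the map $G\mapsto\hat u$ is smooth and homogeneous of degree $1/2$. Its first and second derivatives are $O(\rho_k^{-1})$ and $O(\rho_k^{-3})$. Its derivative at $uu^\top$ sends $du^\top+ud^\top$ to $d$. Using (3) and $\varepsilon\rho_k^2\le C\eta$, we obtain
$$\hat u=u+O(\rho_k^{-1}),\qquad\Delta\hat u=\varepsilon d+O(\varepsilon\rho_k^{-1}).$$
Thus $Y_k=\rho_k^{-1}(\hat u_k,W_k)$ satisfies, for $k<\bar k$,
$$Y_{k+1}=Y_k+\varepsilon Y_k(\mathsf J_k-\lambda_aI)+O(\varepsilon\rho_k^{-2}),\qquad\mathsf J_k=\begin{pmatrix}-\frac12\nu_a|A_k|^2&B_k^\top\\B_k&0\end{pmatrix}. \tag{25}$$
The remainders sum to $o_R(1)$.

### B.5 Matching and averaging

We use one stability estimate twice. Suppose $L$ is symmetric with spectrum in $[0,1]$, and
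$$Z_{k+1}=Z_kL+\Delta\mathcal E_k+f_k,\qquad|f_k|\le\beta_k|Z_k|,$$
where $\mathcal E$ starts at zero. Summation by parts in each eigendirection, followed by the discrete Gronwall inequality, gives
$$\max_k|Z_k|\le C\big(|Z_{\rm start}|+\max_k|\mathcal E_k|\big)\exp\textstyle\sum_k\beta_k. \tag{26}$$
All sums below are stopped at $\bar k$.

**The waiting period $k_0\le k\le k(-R)$.** Let $\mathsf J^{\nu_a}$ be $\mathsf J^\nu$ with $\nu_a$ in place of $\nu$. Then $|\mathbb E_k\mathsf J_k-\mathsf J^{\nu_a}|\le C(|r_k|+|m_k|)$. By (23),
$$\varepsilon\sum_k\mathbb E\big[|r_k|+|m_k|;\,k<\bar k\big]\le C\varepsilon\sum_k\big(e^{\lambda_at_k}+e^{-\kappa\eta(k-k_0)}\big)\le C(e^{-\lambda_aR}+a).$$
The martingale $\varepsilon\sum Y_k(\mathsf J_k-\mathbb E_k\mathsf J_k)$ has variance $O(\varepsilon\log(1/a))$, which tends to zero.

Take $L=I+\varepsilon(\mathsf J^{\nu_a}-\lambda_aI)$. Projecting the rows of $Y_\infty$ onto the top eigenvector of $\mathsf J^{\nu_a}$ gives a matrix $Y^a_\infty$ with $Y_\infty^aL=Y_\infty^a$ and $Y^a_\infty\to Y_\infty$. Apply (26) to $Y_k-Y_\infty^a$ with $\beta_k=0$. Uniformly over this period,
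$$Y_k=Y_\infty+o_R(1)=\bar Y(t_k)+o_R(1). \tag{27}$$

**The transition $k(-R)\le k\le k(t_+)$.** For fixed $R$, we claim that
$$\max_{l\le\bar k}\Big|\varepsilon\sum_{k(-R)\le k<l}Y_k\big[\mathsf J_k-\bar{\mathsf J}(e^{\lambda t_k}Y_k)\big]\Big|\to0\quad\text{in probability.} \tag{28}$$
If $\nu=0$, then (23) tends to zero uniformly on this window. The conditional mean of the bracket then vanishes in $L^1$, and the martingale part has variance $O(\varepsilon)$.

If $\nu>0$, then $h_k$ is bounded below on the window. Fix a lag $j$. During the $j$ steps after any $k<\bar k$, the quantities $h$, $m$, and $V$ change by $o(1)$, and $\Delta s=h_kA(s,m_k)+o(1)$. These errors are deterministic and uniform. By nonexpansiveness, $s_{k+j}$ is within $o(1)$ of the frozen chain started at $s_k$. Lemma 2(i) and (iii) give
$$|\mathbb E_k\mathsf J_{k+j}-\bar{\mathsf J}(e^{\lambda t_k}Y_k)|\le Ce^{-\kappa_Rj}(1+\mathcal U_k)+o(1)$$
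for some $\kappa_R>0$. By (23), the factor $1+\mathcal U_k$ has bounded mean on $\{k<\bar k\}$.

Replacing $\mathsf J_k$ by $\mathsf J_{k+j}$ in (28) costs $o(1)$, since $\Delta Y_k=O(\varepsilon)$. Along each residue class modulo $j+1$, the terms $\varepsilon Y_k(\mathsf J_{k+j}-\mathbb E_k\mathsf J_{k+j})\mathbf 1_{k<\bar k}$ are martingale differences with total variance $O(\varepsilon)$. Letting $a\to0$ and then $j\to\infty$ proves (28).

By (25) and (28), $Y_k$ is an Euler scheme for (15) with vanishing accumulated error. Apply (26) to $Y_k-\bar Y(t_k)$ with $L=I+\varepsilon(\mathsf J^\nu-\lambda I)$ and $\beta_k=C\varepsilon e^{\lambda t_k}$. The sum of the $\beta_k$ is bounded independently of $R$. Together with (27), this gives
$$\max_{k_0\le k\le\bar k}|Y_k-\bar Y(t_k)|=o_R(1).$$

**Proof of Theorem 1(b).** With probability $1-o_R(1)$, all three conditions in (21) now hold at $\bar k$. Hence $\bar k>k(t_+)$. Multiply the last estimate by $e^{\lambda_at_k}$, and use $\sup_{t\le t_+}|e^{\lambda_at}-e^{\lambda t}|\to0$ and $m=aW^\top u$. This bounds the maximum in (10) over $k\ge k_0$ by $o_R(1)$. For $k\le k_0$, both the rescaled weights and the orbit tend to zero, the former by Lemma 5. The left side of (10) does not depend on $R$, so it tends to zero in probability.

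For $\nu=0$, statement (11) follows from (10) and (23). For $\nu>0$, fix $j$ and start the frozen chain at $s_{k-j}$ with the deterministic parameters $(\nu x^2,M)(t_k+\chi)$. By (10), its distance from $s_k$ after $j$ steps vanishes in probability, uniformly in $k$. By (23), the states $s_{k-j}$ are uniformly tight. Apply the first bound of Lemma 2(i) conditionally on the past, then the second bound, and let $j\to\infty$. ∎

## C. Proofs of the consequences

### C.1 The common endpoint

**Proof of Proposition 1.** Coercivity of $\mathcal L$ makes its full Hessian positive definite. So $F$ is coercive, $\nabla^2F\succ0$, and $m_*\neq0$.

Put $D=|y|^2-x^2$. Then $D(-\infty)=0$ and $D'=2\bar\gamma x^2\ge0$, so $x^2\le|M|$. For small $\nu$, we thus have $\nu x^2\le1/\Lambda$ while $F(M)\le F(0)$. Writing $f=\nabla F(M)$, Lemma 2(ii) then gives
$$x'=-y\cdot f+O(\nu x),\qquad y'=-xf+O(\nu x),$$
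with constants independent of $\nu$. By Young's inequality,
$$F(M)'\le-\tfrac12(y\cdot f)^2-\tfrac12x^2|f|^2+C\nu^2x^2 .$$
For small $\nu$, this is negative whenever $\frac12[F(0)+F(m_*)]\le F(M)\le F(0)$. At early times $M\sim e^{2\lambda t}\mathbf c/c$, so $F(M)<F(0)$. From then on $M$ stays in a compact set that excludes $0$. The field in (6) grows at most linearly, so $t_*=\infty$.

If $\nu=0$ or $b=\infty$, equation (7) gives $F(M)'\le-|M||f|^2$. Hence $M\to m_*$, and $\mathsf s_0[t]=s^*(M)\to s_*$.

Otherwise $\bar\gamma$ is continuous and positive, so it is bounded below along the orbit. If $D$ were bounded, then $y$ would be bounded, $x=|M|/|y|$ would be bounded below, and $D'\ge\kappa$. Therefore $D\to\infty$, $|y|\to\infty$, and $x\to0$. With $\omega=y/|y|$,
$$|M|'=-(x^2+|y|^2)\,\omega\cdot f+O(1),\qquad\omega'=\frac x{|y|}(I-\omega\omega^\top)\bar B=O(1).$$
Let $\varrho(\omega)$ minimize $\varrho\mapsto F(\varrho\omega)$ over $\mathbb R$. It is smooth on the sphere. By strong convexity on compact sets, $\iota=\big||M|-\varrho(\omega)\big|$ satisfies $\iota'\le-\kappa|y|^2\iota+C$ almost everywhere. Hence $\iota\to0$ and $\omega\cdot f\to0$. Consequently,
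$$(\omega\cdot m_*)'=\frac x{|y|}\big[(M-m_*)\cdot f+o(1)\big]\ge\frac x{|y|}\big[\kappa(|m_*|-\omega\cdot m_*)-o(1)\big].$$
Here we used $|M-m_*|^2\ge2|M|(|m_*|-\omega\cdot m_*)$. Since $D\to\infty$, the integral of $x/|y|=x^2/|M|$ diverges. So $\omega\to m_*/|m_*|$ and $M\to m_*$. Because $x\to0$, Lemma 2(ii) gives the convergence of $\mathsf s_0[t]$. ∎

### C.2 The three-stage comparison

**Proof of Corollary 1.** By Theorem 1(a), we can choose $\nu_\delta\le\nu_1$ so that both replicas escape with probability at least $1-\delta/2$ for each $\nu<\nu_\delta$. When $\Sigma$ is a multiple of $H$, they escape almost surely. On the escape event, $\chi_0\ne\chi_1$ almost surely.

Given the initializations, Theorem 1(b) shows that $S_{k(t)}$ converges in law to
$$\mathcal S\big(\psi[t+\chi_0],\psi[t+\chi_1]\big),\qquad\psi[t]=(\mathsf s_0[t],M(t)). \tag{29}$$
By Lemma 2(ii) and Proposition 1, (29) tends to zero in probability as $t\to\pm\infty$.

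The function $\mathcal S$ is positive off the diagonal. The curve $M$ is injective near $-\infty$, because $e^{-2\lambda t}M'\to2\lambda\mathbf c/c$. Hence, for a sufficiently negative $t^{[2]}$, (29) is positive with arbitrarily high probability on the escape event. The initial discrepancy also has a positive limit almost surely, since the two initial strong coefficients differ.

Choose $g_0$ below small quantiles of these two positive variables. Then choose $t^{[1]}$ and $t^{[3]}$ far enough out, and finally take $a$ small. The additional failure probabilities can be made to sum to less than $\delta/2$. ∎

### C.3 The gradient-flow clock

**Proof of Corollary 2.** For each $a$, choose $\eta\le a^2$ so small that the coefficients of full-batch descent stay within $a$ of those of GF on the finite horizon considered. Theorem 1 with $b=\infty$ and $\nu=0$ is deterministic and gives the first claim of (a).

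For fixed $a$ we argue as in [1]. Loss descent bounds $(s,m)$, and conservation of $G-WW^\top$ then bounds the weights as in Lemma 3. So GF converges to a critical point. For small $a$ the fast fit brings the loss below $\log2$, so $u\neq0$ at the limit. This forces $\nabla\mathcal L=0$.

For (b), equation (4) gives $1/\lambda=(\gamma/2+\sqrt{c^2+\gamma^2/4})/c^2$. Therefore
$$\tau_a-\tau_a^{\rm gf}=\frac{\nu_a\log(1/a)\operatorname{tr}\Sigma}{8c^2}\,(1+O(\nu_a)),$$
and the $O(\nu_a)$ term is nonnegative. If $\ell<\infty$, then $\nu=0$, and (10) gives the claim. If $\ell=\infty$, the shifted time of the step considered tends to $-\infty$, and (10) gives $m\to0$. No nonzero shift preserves $M^{\rm gf}$. Passing to subsequences along which $\ell$ exists proves the equivalence. ∎

### C.4 Phases at large width

**Proof of Proposition 2.** With arbitrarily high probability, the Gram matrix of the columns of $(u_0,V_0,w_0)$ is $nI+O(\sqrt n)$. Work on this event, with $n$ large.

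**The fast fit.** While the weights have moved by at most $n^{1/4}$, we have $K=2n(I+o(1))$. Then (13) gives $\frac{d}{dt}|s-\bar s|\le-\kappa n|\nabla_s\mathcal L|$. Hence $\int|\nabla_s\mathcal L|\,dt=O(n^{-1/2})$, and the total displacement is $O(1)$. The flow therefore converges to $\mathcal M$, and the Gram estimate persists. Since $\frac d{dt}|P|^2=-2\lambda P^\top V\nabla_s\mathcal L$ and $V^\top P=O(\sqrt n)$, the fit changes $|P|^2$ by $O(1)$.

**The inner flow.** Let $(u^\circ,w^\circ)$ solve $u'=cw-\gamma u$, $w'=cu$ from the same starting point. Suppose that $(u,w)$ stays within $n^{1/4}e^{\lambda\tau}$ of this solution. The explicit two-dimensional solution and the Gram estimate give
$$|u|\asymp\sqrt n\,e^{\lambda\tau},\qquad|w|\le C|u|,\qquad u\cdot w>0\ \text{ for }\tau\ge1 .$$
By (8), the vector $v=V^\top w$ satisfies $v'=-\Omega^\top v-c(u\cdot w)K^{-1}v+O(1)$. With (16) this gives $|v|\le C(\sqrt n+\tau)$. It follows that
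$$|\mu|\le Cn^{-1/2}(1+\tau)e^{-2\lambda\tau},\qquad|V|\le C\sqrt n,\qquad|V\mu|\le C(1+\tau)e^{-2\lambda\tau}.$$
Variation of constants bounds the distance to $(u^\circ,w^\circ)$ by $Ce^{\lambda\tau}$. The supposition thus holds for all $\tau$. By (17), $Q$ is bounded and
$$(\log|P|)'=\lambda+\lambda\,\frac{(\lambda\bar s+cv)\cdot\mu}{|P|^2},$$
where the last term has integral $O(1/n)$. Since $u=(\lambda P+cQ)/(\lambda^2+c^2)$, escape and (12) follow.

**Distributional statements.** The variable $|\lambda u_0+W_0\mathbf c|^2/(\lambda^2+c^2)$ is a sum of $n$ independent squared standard Gaussians. The central limit theorem and the delta method give the normal limit.

The corresponding Gaussians for GF have correlation $(\lambda+c)/\sqrt{2(\lambda^2+c^2)}$ with these. Their squares have the square of this correlation, and so do the two limiting phase differences. Two centered jointly Gaussian variables with correlation $\varrho$ have opposite signs with probability $\arccos(\varrho)/\pi$.

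Finally, put $t'=t+\chi_1-\chi_0$. Lemma 2(iii) and $M'(t)\ne0$ show that $|\psi[t]-\psi[t']|$ has exact order $n^{-1/2}$ in probability. On bounded sets, (2) gives $\mathcal S(\psi,\psi')\asymp|\psi-\psi'|^2$, which proves the last claim. ∎
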